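\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Nonlocal Newton's Method on Non-differentiable Translation Manifolds: Global Convergence and Near-Minimax Accuracy Under a Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a translate $f_\theta$ of a rough template to data leads to an objective that may be nowhere differentiable and have exponentially many local minima. Nonlocal gradients have been seen to solve such a problem numerically in one dimension. We give guarantees in every dimension $D$, for families in a Hilbert space whose squared distances have the form $\psi(\theta-\theta')$ with $\psi$ continuous. Our one quantitative assumption is a lower bound $\alpha$ on the logarithmic growth rate of the Gaussian averages of $\psi$, at scales up to slightly more than the initial error. For instance, $\alpha=2/\Lambda^2$ is admissible at all scales if $\psi(\Lambda x)\ge2\psi(x)$ for all $x$. Under this assumption, a nonlocal Newton iteration that reshapes its own kernel finds an $\epsilon$-global minimizer using a number of function values polynomial in $D$, $1/\alpha$ and $\log(1/\epsilon)$. For a known family in white noise of level $\sigma$, a variant of polynomial cost has squared Hilbert distance $O(D\sigma^2/\alpha^2)$ from the truth, up to logarithms. No estimator can beat order $D\sigma^2$ once the parameter set contains a bounded ball of that squared radius. For constant $\alpha$, nonlocal optimization is thus both tractable and nearly minimax optimal, with no smoothness, convexity or conditioning hypothesis.
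\end{abstract}

\section{Introduction}\label{sec:intro}
A nonlocal derivative averages difference quotients against an interaction kernel, so it exists for functions that have no classical derivative. Nagaraj \cite{nagaraj} proposed building optimization methods from such operators, in order to learn in situations where ordinary calculus is unavailable. The test case there is parameter estimation on a translation manifold: given $g=f(\cdot-\theta^*)$, recover $\theta^*$ by minimizing
\begin{equation}\label{eq:E}
\mathcal E(\theta)=\|f(\cdot-\theta)-g\|_{L^2}.
\end{equation}
When $f$ has edges, this manifold is nowhere differentiable \cite{grimes,wakin}. When $f$ is textured, $\mathcal E$ can have spurious minima at every scale.

Nonlocal gradient descent succeeds numerically in \cite{nagaraj} for a rectangular pulse in one dimension. The convergence theorems of that paper assume smoothness or convexity and do not cover the example, and the cost of quadrature is identified as an obstacle in higher dimensions. This leaves three questions. Does a nonlocal method reach the \emph{global} minimizer? Can it avoid a cost exponential in the number of parameters? With noisy data, does averaging destroy the high accuracy that sharp edges make possible?

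\subsection{Contributions}
We answer these questions in terms of a single growth exponent $\alpha$ (Definition \ref{def:growth}). The initial kernel is required to be wider than the initial error by a logarithmic factor.

Theorem \ref{thm:opt} shows that a nonlocal Newton iteration minimizes the objective globally in $O(\sqrt D\,\alpha^{-1}\log S)$ iterations, where $S$ is the ratio of the initial scale of the objective to the target accuracy. Each iteration uses polynomially many function values, and the template need not be known. The theorem covers, for example, Rastrigin and Weierstrass functions composed with arbitrary unknown linear maps.

Our main result is Theorem \ref{thm:noise}. For a known manifold in white noise of level $\sigma$, an estimator of polynomial cost achieves $\|f_{\hat\theta}-f_{\theta^*}\|^2\lesssim D\sigma^2/\alpha^2$, up to logarithms. Theorem \ref{thm:lower} gives a lower bound of order $D\sigma^2$ for each manifold whose ball of squared radius $D\sigma^2$ is bounded and lies in the parameter set. The main difficulty is the linear dependence on $D$. At this accuracy the iterates can be roughly $\sqrt D$ times farther from $\theta^*$ than the radius within which the smoothed objective is guaranteed to be nearly convex. We use a symmetry of the iteration and Gaussian concentration to show that they avoid the nonconvex directions.

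For a fixed compactly supported template, global convergence requires no further hypothesis. If the template is the indicator of a set of finite perimeter, the parameter error is $\sigma^2$ up to a power of $\log\log(1/\sigma)$ (Corollary \ref{cor:fixed}).

\subsection{Prior Work}
Donoho and Grimes \cite{grimes} studied the non-differentiability of image manifolds, and Wakin, Donoho, Choi and Baraniuk \cite{wakin} proposed a coarse-to-fine Newton method for them. Conditions for the convergence of coarse-to-fine registration are given in \cite{lefebure,vural1,vural2}, and linear convergence for a multichannel spike model is proved in \cite{buchanan}. These are the closest analyses to ours. They are aimed at transformation groups of small fixed dimension.

In optimization, smoothing has been analyzed when the smoothed objectives are assumed locally strongly convex \cite{hazan}, for oscillatory perturbations of convex functions \cite{tran}, and for objectives enclosed between two quadratics \cite{luo}. Nonlocal directional derivatives of nowhere differentiable functions are studied in \cite{brownne}. In statistics, the rate $\sigma^2$ for a discontinuous signal is classical \cite{ibragimov}, and Gaussian smoothing is used for location estimation from independent samples in \cite{gupta}. We know of no earlier result that combines polynomial cost with nearly optimal dependence on $D$ for general rough templates.

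Several ingredients are borrowed. Monte Carlo evaluation of smoothed derivatives is standard \cite{nesterov}. Our update rule is a normalized form of the one in natural evolution strategies \cite{nes}, the variational adaptive Newton method \cite{khan} and second order convex bandit algorithms \cite{lattimore}. As in \cite{lattimore}, we track the error in the metric of the current kernel. The idea that iterates stay incoherent with the directions of nonconvexity appears, with a different proof, in \cite{ma}. Splitting a Gaussian observation into independent copies is a standard device \cite{nemirovski}, as are Fano's inequality and the hidden-well arguments in our lower bounds.

\subsection{Notation and Review}
We write $\|\cdot\|$ for Euclidean, operator and Hilbert norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$. The letter $Z$ denotes a standard Gaussian vector in $\R^D$, with density $\gamma$. Constants $c,C>0$ are universal unless stated otherwise.

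\begin{definition}
A \emph{translation manifold} is a family $(f_\theta)_{\theta\in\R^D}$ in a real Hilbert space $\mathcal H$ such that $\|f_\theta-f_{\theta'}\|^2=\psi(\theta-\theta')$ for a continuous function $\psi$. Any such $\psi$ is called a \emph{variogram}.
\end{definition}

The translates of any $f\in L^2(\R^D)$ form a translation manifold. So do multichannel signals $(f_i(\cdot-\phi_i^T\theta))_{i\le m}$ with $f_i\in L^2(\R)$, whose delays depend linearly on $D$ unknowns.

By Schoenberg's theorem and the L\'evy--Khintchine formula \cite{schoenberg,berg}, the variograms are exactly the functions
\begin{equation}\label{eq:LK}
\psi(x)=\tfrac12x^TQx+\int(1-\cos\xi^Tx)\,d\nu(\xi),
\end{equation}
where $Q\succeq0$ and $\nu$ is a positive measure on $\R^D\setminus\{0\}$ with $\int\min(1,\|\xi\|^2)\,d\nu<\infty$. If $\psi$ is a variogram, so is $\psi^q$ for $0<q\le1$ \cite{schoenberg}. Hence both $\mathcal E^2$ and $\mathcal E$ in \eqref{eq:E} are variograms evaluated at $\theta-\theta^*$. The triangle inequality gives
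\begin{equation}\label{eq:tri}
\psi(x+x')\le2\psi(x)+2\psi(x').
\end{equation}

\subsection{Nonlocal Operators}
For a radial density $\rho$, the nonlocal gradient of \cite{menspec,nagaraj} is
\[
\nabla_\rho v(x)=D\int\frac{v(x)-v(y)}{\|x-y\|}\frac{x-y}{\|x-y\|}\rho(x-y)\,dy.
\]
We take $\rho(y)=\|y\|^2\gamma(y)/D$ and replace the scalar scale of nonlocality by an invertible matrix $A$. For $v(y)=u(\theta+Ay)$, the values at $0$ of $\nabla_\rho v$ and of its Jacobian (the nonlocal Hessian $H^3$ of \cite{nagaraj}) are
\begin{equation}\label{eq:ops}
\begin{split}
\nabla_Au(\theta)&=\E\big[(u(\theta+AZ)-u(\theta))\,Z\big],\\
H_Au(\theta)&=\E\big[(u(\theta+AZ)-u(\theta))\,(ZZ^T-I)\big].
\end{split}
\end{equation}
Equivalently, these are the gradient and Hessian at $z=0$ of $\E u(\theta+A(z+Z))$.

\subsection{Paper Organization}
Section \ref{sec:theory} presents the method and its global convergence. Section \ref{sec:app} treats estimation in noise, and Section \ref{sec:conc} concludes. All proofs are in the appendix, Section \ref{sec:appendix}.

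\section{$2^{\text{nd}}$ Order Nonlocal Theory and Methods}\label{sec:theory}
\subsection{The Growth Exponent}
For a variogram $\psi$, let $\Psi(A)=\E\psi(AZ)$.

\begin{definition}\label{def:growth}
Let $\alpha\in(0,2]$, $\epsilon>0$, and let $A_0$ be invertible. We say that $\psi$ satisfies $G(\alpha,A_0,\epsilon)$ if
\[
\frac{d}{dt}\Psi(tA)\Big|_{t=1}\ge\alpha\Psi(A)
\]
for all invertible $A$ with $AA^T\preceq A_0A_0^T$ and $\Psi(A)\ge\epsilon$.
\end{definition}

If $\psi$ is homogeneous of degree $\alpha$, the inequality is an equality. In general it restricts only averages, and $\psi$ need not be monotone along any ray.

\begin{proposition}\label{prop:growth}
Let $\psi$ be a variogram.
\begin{itemize}
\item[(a)] Suppose that for some $\Lambda>1$,
\begin{equation}\label{eq:doubling}
\psi(\Lambda x)\ge2\psi(x)\quad\text{for all }x.
\end{equation}
Then $G(2/\Lambda^2,A_0,\epsilon)$ holds for all $A_0$ and $\epsilon$.
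\item[(b)] Let $\psi(x)=\sum_{i=1}^m2\min(|\phi_i^Tx|,b)$, the variogram of $m$ delayed rectangular pulses of width $b$. If $t\ge b$ and $\|A_0^T\phi_i\|\le t$ for all $i$, then $G(b/(4t),A_0,\epsilon)$ holds for all $\epsilon$.
\item[(c)] Let $\psi(x)=\|f(\cdot-x)-f\|^2$, where $f\in L^2(\R^D)$ is nonzero and compactly supported. There are $m=m(f)$ and $c=c(f,\epsilon)>0$ such that $G(ct^{-m},tI,\epsilon)$ holds for all $t\ge1$. If $\psi(x)\asymp\|x\|^a$ near $0$ for some $a>0$, then $c$ can be taken independent of $\epsilon$.
\end{itemize}
\end{proposition}

Condition \eqref{eq:doubling} is preserved, with the same $\Lambda$, by sums and by linear changes of variable. It holds with $\Lambda=(2M)^{1/a}$ whenever $h\le\psi\le Mh$ for a function $h$ homogeneous of degree $a$. Here are three examples in which $\alpha$ is a universal constant.
\begin{itemize}
\item The Rastrigin function $\|x\|^2+10\sum_i(1-\cos2\pi x_i)$ has exponentially many local minima. It lies between $\|x\|^2$ and $199\|x\|^2$.
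\item The function $\omega(t)=\sum_{j\in\mathbb Z}2^{-j}(1-\cos4^jt)$ is nowhere differentiable. Every sum $\sum_i\omega(\phi_i^Tx)$ satisfies \eqref{eq:doubling} with $\Lambda=4$.
\item For integrable $\phi:[0,1]\to\R^D$, the images $f_\theta(s,y)=\one\{y\le\phi(s)^T\theta\}-\one\{y\le0\}$ have an edge with $D$ parameters. Here $\psi(x)=\int_0^1|\phi(s)^Tx|\,ds$ and $\Lambda=2$.
\end{itemize}
Part (b) is a $D$-parameter version of the experiment in \cite{nagaraj}. Its exponent depends only on the ratio $b/t$, even when the initial and true pulses do not overlap.

\subsection{Nonlocal Newton's Method}
Fix $\alpha,A_0,\epsilon$, a failure probability $\delta\in(0,1)$, and a number $S\ge\max\{2,\,1+\Psi(A_0)/\epsilon\}$. With $C_0$ a sufficiently large universal constant, set
\begin{equation}\label{eq:par}
\mu=\frac{\alpha}{4\sqrt D},\quad K=1+\Big\lceil\frac{80}{\mu}\log S\Big\rceil,\quad L=\log\frac K\delta,\quad N=\Big\lceil\frac{C_0D^3K^3L^2}{\alpha^2\delta}\Big\rceil.
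\end{equation}
We write $[X]_+$ for the symmetric matrix $X$ with its negative eigenvalues replaced by zero.

\begin{algorithm}[H]
\caption{Nonlocal Newton's Method With an Adaptive Kernel}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $\theta_0$, $A_0$, $\epsilon$, and the parameters \eqref{eq:par}
\For{$k=0,\ldots,K-1$}
\State Draw independent $Z_1,\ldots,Z_N$ and set $\Delta_i=u(\theta_k+A_kZ_i)-u(\theta_k)$
\State $\hat g_k\gets\frac1N\sum_i\Delta_iZ_i$, \quad $\hat H_k\gets\big[\frac1N\sum_i\Delta_i(Z_iZ_i^T-I)\big]_+$
\State $\lambda_k\gets\|\hat H_k\|_F$; \ \textbf{if} $\lambda_k<\mu\epsilon$, stop and output $\hat\theta=\theta_k$
\State $\theta_{k+1}\gets\theta_k-A_k\hat g_k/(4\lambda_k)$
\State $M_k\gets I+\hat H_k/(16\lambda_k)$, \quad $A_{k+1}\gets A_kM_k^{-1/2}$
\EndFor
\State Output $\hat\theta=\theta_K$
\end{algorithmic}
\end{algorithm}

In the original coordinates, $(A_kA_k^T)^{-1}$ accumulates a weighted sum of the nonlocal Hessians seen so far. It serves both as the Newton matrix and as the inverse covariance of the Gaussian in \eqref{eq:ops}. The kernel therefore narrows only in directions in which the error is being corrected.

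\begin{theorem}\label{thm:opt}
Let $\psi$ be a variogram satisfying $G(\alpha,A_0,\epsilon)$. Let $u$ be measurable, and suppose that for some $u^*\in\R$, some $\theta^*\in\R^D$ and all $\theta$,
\begin{equation}\label{eq:pert}
|u(\theta)-u^*-\psi(\theta-\theta^*)|\le K^{-3}\big(\epsilon+\psi(\theta-\theta^*)\big).
\end{equation}
If $\|A_0^{-1}(\theta_0-\theta^*)\|\le1/(9\sqrt{\log K})$, then with probability at least $1-\delta$, Algorithm \ref{alg} outputs a point with
\[
\psi(\hat\theta-\theta^*)\le3\epsilon.
\]
It performs at most $K=O(\sqrt D\,\alpha^{-1}\log S)$ iterations and $K(N+1)$ evaluations of $u$.
\end{theorem}

The algorithm is given neither $\psi$ nor $u^*$. Condition \eqref{eq:pert} allows, for instance, the data $g$ in \eqref{eq:E} to lie at distance $\epsilon/K^3$ from the manifold. Under \eqref{eq:doubling}, the hypothesis on $\theta_0$ can always be met by widening the first kernel.

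\begin{corollary}\label{cor:opt}
Let $u=u^*+\psi(\cdot-\theta^*)$, where $\psi$ is a variogram satisfying \eqref{eq:doubling}. Suppose we are given $\Lambda$ and positive bounds $R\ge\|\theta_0-\theta^*\|$ and $V\ge\Psi(RI)$. Then Algorithm \ref{alg}, with suitable inputs, finds $\hat\theta$ with $u(\hat\theta)\le\min u+3\epsilon$ with probability at least $1-\delta$. The number of evaluations is polynomial in $D$, $\Lambda$, $1/\delta$ and $\log(2+V/\epsilon)$.
\end{corollary}

\subsection{The Role of the Hypotheses}
The next result shows that the cost must grow polynomially in $1/\alpha$, and that the growth condition \eqref{eq:doubling} alone does not make a function easy to minimize.

\begin{proposition}\label{prop:hard}
Consider randomized algorithms that make at most $n$ evaluations and succeed with probability at least $1/2$ for each $\theta^*$.
\begin{itemize}
\item[(a)] Let $D=1$, $0<b\le1/2$, $\theta^*\in[0,1]$ and $u(\theta)=2\min(|\theta-\theta^*|,b)$. Finding a point with $u<2b$ requires $n+1\ge1/(4b)$. Theorem \ref{thm:opt} applies to this task with $1/\alpha=O(b^{-1}\sqrt{\log(1/b)})$.
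\item[(b)] Let $\|\theta^*\|\le1/2$ and $u(\theta)=\min\{4\|\theta-\theta^*\|,\max(\|\theta\|,1)\}$. Then $u(\theta^*+\cdot)$ satisfies \eqref{eq:doubling} with $\Lambda=12$, but finding a point with $u<1$ requires $n+1\ge2^{D-1}$.
\end{itemize}
\end{proposition}

\section{Application: Non-differentiable Parameter Estimation in Noise}\label{sec:app}
Let $(f_\theta)$ be a known translation manifold and $\sigma>0$ a known noise level. We observe
\[
Y(h)=\langle f_{\theta^*},h\rangle+\sigma W(h),\qquad h\in\mathcal H,
\]
where $W$ is white noise, that is, a centered Gaussian process with $\E W(h)W(h')=\langle h,h'\rangle$. The least squares objective is
\[
U(\theta)=\|f_\theta\|^2-2Y(f_\theta)=\psi(\theta-\theta^*)-\|f_{\theta^*}\|^2-2\sigma W(f_\theta).
\]
Our estimator computes the Hessians from the known manifold and gives each step an independent copy of the data. It uses the parameters \eqref{eq:par}.

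\begin{enumerate}
\item \emph{Kernels.} Run Algorithm \ref{alg} on $u=\psi$ with every $\theta_k$ held at $0$. Let $n$ be the number of kernel updates performed, and record $A_k,\lambda_k$.
\item \emph{Splitting.} For $k<n$ put $\sigma_k^2=\lambda_k/(512L^2)$. If $\sum_k\sigma^2/\sigma_k^2>1$, output the initial guess. Otherwise, by Cauchy--Schwarz, there is an $n\times n$ matrix $\Gamma$ with $\Gamma\Gamma^T=\operatorname{diag}(\sigma_k^2)-\sigma^2\one\one^T$. With independent auxiliary white noises $W_j$, put $Y_k=Y+\sum_j\Gamma_{kj}W_j$ and $U_k(\theta)=\|f_\theta\|^2-2Y_k(f_\theta)$.
\item \emph{Descent.} Starting from the initial guess $\theta_0$, set $\theta_{k+1}=\theta_k-A_k\hat g_k/(4\lambda_k)$ for $k<n$. Here $\hat g_k$ is computed as in Algorithm \ref{alg}, with $u=U_k$ and fresh samples. Output $\hat\theta=\theta_n$.
\end{enumerate}

The estimator evaluates $U$ at most $K(N+1)$ times. The auxiliary noises are needed only on differences $f_\theta-f_{\theta'}$ at the queried points. Inner products of such differences are linear combinations of four values of $\psi$, so these noises can be simulated by Gaussian conditioning. The remaining work thus consists of polynomially many evaluations of $\psi$, Gaussian draws and standard matrix operations.

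\begin{theorem}\label{thm:noise}
Let the variogram of the manifold satisfy $G(\alpha,A_0,\epsilon)$, and assume
\[
\|A_0^{-1}(\theta_0-\theta^*)\|\le\frac1{16L},\qquad \epsilon\ge2^{21}\,\frac{D\sigma^2L^2}{\alpha^2}.
\]
Then $\|f_{\hat\theta}-f_{\theta^*}\|^2\le24\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The following lower bound holds for each manifold separately and places no limit on computation.

\begin{theorem}\label{thm:lower}
Suppose that $B=\{x:\psi(x)\le D\sigma^2\}$ is bounded. For every estimator $\hat\theta$ there is $\theta^*\in\theta_0+B$ such that $\|f_{\hat\theta}-f_{\theta^*}\|^2\ge D\sigma^2/576$ with probability at least $1/2$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Assume \eqref{eq:doubling}, and let $R>0$. Take $\alpha=2/\Lambda^2$ and $S=2+\Psi(RI)/(D\sigma^2)$ in \eqref{eq:par}. For suitable $A_0$ and $\epsilon$, and every $\theta^*$ with $\|\theta^*-\theta_0\|\le R$,
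\[
\|f_{\hat\theta}-f_{\theta^*}\|^2\le C\Lambda^4L^2\,D\sigma^2
\]
with probability at least $1-\delta$. The cost is polynomial in $D$, $\Lambda$, $1/\delta$ and $\log S$. If $B$ lies in the ball of radius $R$ and $\delta<1/2$, this accuracy is minimax optimal up to a factor $C\Lambda^4L^2$.
\end{corollary}

For the edge with $D$ parameters in Section \ref{sec:theory}, this says that the area between the true and estimated edges is $O(D\sigma^2L^2)$, whatever the functions $\phi$. Finally we return to problem \eqref{eq:E} for a single template.

\begin{corollary}\label{cor:fixed}
Fix a nonzero compactly supported $f\in L^2(\R^D)$, a radius $R>0$ and $\delta\in(0,1/2)$. Let $f_\theta=f(\cdot-\theta)$ and $\|\theta_0-\theta^*\|\le R$.
\begin{itemize}
\item[(a)] For each $\epsilon>0$ and all sufficiently large $t$, Theorem \ref{thm:opt} applies to $u=\mathcal E^2$ with $A_0=tI$ and suitable $\alpha,S$.
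\item[(b)] Suppose that $\psi(x)\asymp\|x\|^a$ near $0$. This holds with $a=1$ for the indicator of a set of finite perimeter. For small $\sigma$, the estimator with suitable inputs satisfies
\[
\|\hat\theta-\theta^*\|\le\sigma^{2/a}\big(\log\log(1/\sigma)\big)^{C}
\]
with probability at least $1-\delta$, using $(\log(1/\sigma))^C$ evaluations. No estimator guarantees an error below $c\sigma^{2/a}$ with this probability. Here $c,C$ depend on $f,R,\delta$.
\end{itemize}
\end{corollary}

\section{Concluding Remarks}\label{sec:conc}
On translation manifolds with a constant growth exponent, nonlocal optimization converges globally, avoids exponential cost, and loses only logarithmic factors in statistical accuracy. The results have limits. We count an evaluation of the objective as one operation, and we have not optimized the polynomial $N$. For a localized template in high dimension and a distant starting point, $\alpha$ can be exponentially small. The optimal dependence of the risk on $\alpha$ remains open. So does the extension to rotations and other noncommuting transformations, where the representation \eqref{eq:LK} is not available.

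\section{Appendix}\label{sec:appendix}
\subsection{Nonlocal Gradients and Hessians of a Variogram}\label{sec:bg}
Fix an invertible $A$. The function $\psi_A(z)=\psi(Az)$ is a variogram, and in this subsection $(Q,\nu)$ denotes its representation \eqref{eq:LK}. Put $w(\xi)=e^{-\|\xi\|^2/2}$. Then
\[
F(z):=\E\psi_A(z+Z)=\Psi(A)+\tfrac12z^TQz+\int(1-\cos\xi^Tz)\,w\,d\nu.
\]
If $u=u^*+\psi(\cdot-\theta^*)$ and $z=A^{-1}(\theta-\theta^*)$, then $\nabla_Au(\theta)=\nabla F(z)$ and $H_Au(\theta)=\nabla^2F(z)$. Write
\[
H=\nabla^2F(0)=Q+\int\xi\xi^Tw\,d\nu\succeq0.
\]
For $\Sigma\succ0$ we have $\Psi(A\Sigma^{1/2})=\frac12\tr(Q\Sigma)+\int(1-e^{-\xi^T\Sigma\xi/2})\,d\nu$. This is concave in $\Sigma$, tends to $0$ as $\Sigma\to0$, and has gradient $H/2$ at $\Sigma=I$. Consequently
\begin{equation}\label{eq:concave}
\Psi(A\Sigma^{1/2})\le\Psi(A)+\tfrac12\tr\big(H(\Sigma-I)\big),\qquad \frac d{dt}\Psi(tA)\Big|_{t=1}=\tr H,
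\end{equation}
and $\Psi(tA)\le t^2\Psi(A)$ for $t\ge1$. The inequality $y\le\sinh y$ at $y=\|\xi\|^2/4$ reads $\|\xi\|^2e^{-\|\xi\|^2/4}\le2(1-w)$, so
\begin{equation}\label{eq:tail}
\int\|\xi\|^2e^{-\|\xi\|^2/4}\,d\nu\le2\Psi(A).
\end{equation}

\begin{lemma}\label{lem:moment}
Let $p\ge1$, and let $X$ be a random vector with $\|\xi^TX\|_{2p}^2\le b\|\xi\|^2$ for all $\xi$. Then $\|\psi_A(X)\|_p\le(2+b)\Psi(A)$. In particular, if $\|z\|\le1$, then $\psi_A(z)\le3\Psi(A)$ and $\|\psi_A(z+Z)\|_4\le11\Psi(A)$.
\end{lemma}
\begin{proof}
We have
\[
\|1-\cos\xi^TX\|_p\le\min\Big(2,\frac{b\|\xi\|^2}2\Big)\le(2+b)\frac{\|\xi\|^2}{2+\|\xi\|^2}\le(2+b)(1-w).
\]
Diagonalizing $Q$ gives $\|X^TQX\|_p\le b\tr Q$. Now apply Minkowski's inequality to \eqref{eq:LK}. In the special cases we may take $b=1$ and $b=9$, since a standard normal variable has $L^8$ norm below $2$.
\end{proof}

We next define a monotone substitute for $\nabla F$, used only in the analysis. Let $s$ be the odd $C^1$ function that equals $\sin$ on $[-1,1]$ and is affine on each remaining half-line. Then $\frac12\le s'\le1$. Put
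\[
\Phi(z)=Qz+\int\xi\,s(\xi^Tz)\,w\,d\nu.
\]
The map $\Phi$ is odd and $C^1$. Its Jacobian $\Phi'$ is symmetric, and for every $z$,
\begin{gather}
\tfrac12H\preceq\Phi'(z)\preceq H,\label{eq:sand}\\
\|\nabla F(z)-\Phi(z)\|\le2\int\|\xi\|\,|\xi^Tz|\,\one\{|\xi^Tz|>1\}\,w\,d\nu,\label{eq:d1}\\
\|\nabla^2F(z)-\Phi'(z)\|_F\le2\int\|\xi\|^2\,\one\{|\xi^Tz|>1\}\,w\,d\nu.\label{eq:d2}
\end{gather}

\subsection{Analysis of One Iteration}
A subscript $k$ on $\psi,\Psi,F,H,\Phi,Q,\nu$ refers to the objects above for $A=A_k$. Put
\[
\bar\Psi_k=\max(\Psi_k,\epsilon),\qquad\tau=1/K,\qquad z_k=A_k^{-1}(\theta_k-\theta^*).
\]
Since $S\ge2$ and $\mu\le1/2$, we have
\begin{equation}\label{eq:K}
K\ge55/\mu\ge110,\qquad\tau\mu\ge55/K^2.
\end{equation}
Also $I\preceq M_k\preceq\frac{17}{16}I$, so $A_kA_k^T\preceq A_0A_0^T$ for all $k$. Define
\[
T_k(z)=M_k^{1/2}\Big(z-\frac{\Phi_k(z)}{4\lambda_k}\Big),\qquad J_k(z)=I-\frac{\Phi_k'(z)}{4\lambda_k}.
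\]
The map $T_k$ is odd, its Jacobian is $M_k^{1/2}J_k$, and the iteration reads
\begin{equation}\label{eq:rec}
z_{k+1}=T_k(z_k)-\frac{M_k^{1/2}}{4\lambda_k}\big(\hat g_k-\Phi_k(z_k)\big).
\end{equation}
Call iteration $k$ \emph{accurate} if there is a symmetric $H'$ with $\frac12H_k\preceq H'\preceq H_k$ and $\|\hat H_k-H'\|_F\le\tau\mu\bar\Psi_k$.

\begin{lemma}\label{lem:step}
Assume $G(\alpha,A_0,\epsilon)$.
\begin{itemize}
\item[(i)] If iteration $k$ is accurate and the stopping test is met, then $\Psi_k<\epsilon$.
\item[(ii)] If iteration $k$ is accurate and the test is not met, then $\lambda_k\ge\mu\bar\Psi_k$, and for all $z$,
\begin{equation}\label{eq:key}
M_k^{1/2}\Big(J_k(z)^2+\frac{H_k}{16\lambda_k}\Big)M_k^{1/2}\preceq(1+\tau)I.
\end{equation}
In particular, $T_k$ is $\sqrt{1+\tau}$-Lipschitz.
\item[(iii)] If all iterations are accurate, the test is met at some $n\le K-1$, and $\sum_{k<n}\lambda_k^{-1}\le160/(\mu^2\epsilon)$.
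\end{itemize}
\end{lemma}
\begin{proof}
If $\Psi_k\ge\epsilon$, the growth condition gives $\|H'\|_F\ge\tr H_k/(2\sqrt D)\ge2\mu\Psi_k$. Hence $\lambda_k\ge\mu\Psi_k\ge\mu\epsilon$. This proves (i), and it shows that $\lambda_k\ge\mu\bar\Psi_k$ whenever the test is not met.

Suppose the test is not met, and drop the subscript $k$. Then $\|\hat H-H'\|_F\le\tau\lambda$. It follows that $\hat H\preceq H+\tau\lambda I$ and $\|H\|\le2\|H'\|\le4\lambda$. By \eqref{eq:sand}, $0\preceq J\preceq I-H/(8\lambda)$, and so $J^2\preceq J$. Therefore
\[
J^2+\frac H{16\lambda}\preceq I-\frac H{16\lambda}\preceq I-\frac{\hat H}{16\lambda}+\frac\tau{16}I\preceq M^{-1}+\frac\tau{16}I.
\]
Multiplying by $M^{1/2}$ on both sides proves \eqref{eq:key}.

For (iii), note that $I-M^{-1}\succeq\hat H/(17\lambda)$ and $\tr(H\hat H)\ge\tr(H'\hat H)\ge(1-\tau)\lambda^2$. Applying \eqref{eq:concave} with $\Sigma=M^{-1}$ gives
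\[
\Psi_{k+1}\le\Psi_k-(1-\tau)\lambda_k/34\le\Psi_k-\lambda_k/40.
\]
Let $V_k=\Psi_k+\epsilon$. Since $\lambda_k\ge\mu V_k/2$, we get $V_{k+1}\le(1-\mu/80)V_k$. As $V_0\le S\epsilon$ and $V_k\ge\epsilon$, the number $n$ of updates is at most $(80/\mu)\log S\le K-1$. Finally, $V_k\ge(1-\mu/80)^{-(n-k)}\epsilon$ for $k<n$, so $\sum_{k<n}\lambda_k^{-1}\le\frac2{\mu\epsilon}\cdot\frac{80}\mu$.
\end{proof}

We will also use the following elementary bound. For $r>0$ and $k\le K$,
\begin{equation}\label{eq:gron}
a_0\le r\ \text{ and }\ a_{j+1}\le\sqrt{1+\tau}\,a_j+\frac{r\tau}3\ \ (j<k)\quad\Longrightarrow\quad a_k\le\tfrac43\sqrt e\,r\le3r.
\end{equation}

\subsection{Proof of Proposition \ref{prop:growth}}
\begin{proof}
(a) We have $\Psi(\Lambda A)\ge2\Psi(A)$. By \eqref{eq:concave} with $\Sigma=\Lambda^2I$, this implies $\tr H\ge2\Psi(A)/\Lambda^2$.

(b) Let $h(a)=2\E\min(a|\eta|,b)$, with $\eta$ standard normal. Then $h(a)\le2\min(a,b)$ and
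\[
ah'(a)=2a\sqrt{2/\pi}\,\big(1-e^{-b^2/(2a^2)}\big).
\]
Since $1-e^{-y}\ge y/(1+y)$, the last factor is at least $\frac13\min(1,b^2/a^2)$. Thus $ah'(a)\ge\frac14\min(1,b/a)\,h(a)$. Now sum over $i$, using $\Psi(A)=\sum_ih(\|A^T\phi_i\|)$ and $\|A^T\phi_i\|\le t$.

(c) By Plancherel's theorem, $\psi$ has the representation \eqref{eq:LK} with $Q=0$ and $d\nu=2|\hat f|^2d\xi$. In particular $\Psi\le2\|f\|^2$. The function $\hat f$ is analytic and nonzero. Let $q$ be its lowest nonzero homogeneous Taylor term at $0$, of degree $j$, and put $m=D+2j+2$. For unit vectors $v$ and $t\ge1$, the quantity
\[
t^m\int_{\|\xi\|\le1/t}(v^T\xi)^2|\hat f(\xi)|^2\,d\xi
\]
is positive and continuous. As $t\to\infty$ it converges, uniformly in $v$, to $\int_{\|\xi\|\le1}(v^T\xi)^2|q|^2d\xi>0$. So it is bounded below by a positive constant. If $\|A\|\le t$, taking $v$ to be a top left singular vector of $A$ gives
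\begin{equation}\label{eq:low}
\tr H=\int\|A^T\xi\|^2e^{-\|A^T\xi\|^2/2}\,d\nu\ge c(f)\,t^{-m}\|A\|^2.
\end{equation}
Since $\Psi(A)\to0$ as $A\to0$, the condition $\Psi(A)\ge\epsilon$ bounds $\|A\|$ below. This proves the first claim.

For the second, $\psi$ is continuous, positive away from $0$, and constant for large $\|x\|$. Hence $\psi(x)\asymp\min(\|x\|^a,1)$, and $\Psi(A)\asymp\|A\|^a$ for $\|A\|\le1$, with constants depending on $f$. So there is $\Lambda=\Lambda(f)>1$ with $\Psi(\Lambda A)\ge2\Psi(A)$ whenever $\|A\|\le1/\Lambda$. Use the argument of (a) for these $A$, and \eqref{eq:low} for the others.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}\label{sec:pfopt}
\begin{proof}
Let $r=1/(9\sqrt{\log K})$. Condition on the history before iteration $k$, and suppose $\|z_k\|\le3r$; note that $3r\le1$. Let $\tilde H_k$ be the sample average before its positive part is taken. We claim that with probability at least $1-\delta/K$,
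\begin{equation}\label{eq:claim}
\|\hat g_k-\Phi_k(z_k)\|\le r\tau\mu\bar\Psi_k,\qquad\|\tilde H_k-\Phi_k'(z_k)\|_F\le\tau\mu\bar\Psi_k.
\end{equation}
There are three sources of error, and we show that each uses at most a third of these bounds.

\paragraph{Replacing $\nabla F_k$ by $\Phi_k$.} If $|\xi^Tz_k|>1$, then $\|\xi\|>1/(3r)$, so $e^{-\|\xi\|^2/4}\le K^{-2}$. By \eqref{eq:tail}, the right sides of \eqref{eq:d1} and \eqref{eq:d2} are at most $12rK^{-2}\Psi_k$ and $4K^{-2}\Psi_k$. This suffices by \eqref{eq:K}.

\paragraph{The perturbation.} Let $e=u-u^*-\psi(\cdot-\theta^*)$. By \eqref{eq:pert} and Lemma \ref{lem:moment}, $\|e(\theta_k+A_kZ)\|_4\le12K^{-3}\bar\Psi_k$. We have $\E(v^TZ)^2=\|v\|^2$, and $\operatorname{Var}(Z^TXZ)=2\|X\|_F^2$ for symmetric $X$. By Cauchy--Schwarz, $e$ therefore changes the two operators \eqref{eq:ops} by at most $12K^{-3}\bar\Psi_k$ and $17K^{-3}\bar\Psi_k$. This suffices by \eqref{eq:K}, because $K\ge6\sqrt{\log K}$.

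\paragraph{Sampling.} Lemma \ref{lem:moment} and \eqref{eq:pert} give $\|\Delta_i\|_4\le C\bar\Psi_k$. By Cauchy--Schwarz, the mean square deviations of $\hat g_k$ and $\tilde H_k$ from their expectations are at most $CD\bar\Psi_k^2/N$ and $CD^2\bar\Psi_k^2/N$. By Chebyshev's inequality, the probability that either deviation exceeds its share is at most $CD^2/(Nr^2\tau^2\mu^2)$. This is at most $\delta/K$ when $C_0$ is large, which proves the claim.

\medskip
The map $[\cdot]_+$ is the Frobenius projection onto the semidefinite cone, and this cone contains $\Phi_k'(z_k)$. So \eqref{eq:claim} and \eqref{eq:sand} show that iteration $k$ is accurate, with $H'=\Phi_k'(z_k)$. If the algorithm does not stop, then \eqref{eq:rec}, Lemma \ref{lem:step}(ii) and $\|M_k^{1/2}\|\le4/3$ give
\[
\|z_{k+1}\|\le\sqrt{1+\tau}\,\|z_k\|+r\tau/3.
\]
By induction, \eqref{eq:gron} and a union bound, with probability at least $1-\delta$ every iteration is accurate and has $\|z_k\|\le3r$. By Lemma \ref{lem:step}, the algorithm then stops at some $n$ with $\Psi_n<\epsilon$. Lemma \ref{lem:moment} gives $\psi(\hat\theta-\theta^*)=\psi_n(z_n)\le3\epsilon$.
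\end{proof}

\subsection{Proofs of Corollary \ref{cor:opt} and Proposition \ref{prop:hard}}
\begin{proof}[Proof of Corollary \ref{cor:opt}]
Let $\alpha=2/\Lambda^2$, $X=D(2+V/\epsilon)/\alpha\ge1$, $S=(CX)^2$ and $A_0=9R\sqrt{\log K}\,I$. For large $C$ we have $K\le S$, and therefore
\[
1+\Psi(A_0)/\epsilon\le1+81(\log K)V/\epsilon\le1+324X\log(CX)\le S.
\]
Apply Theorem \ref{thm:opt} and Proposition \ref{prop:growth}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
Draw $\theta^*$ uniformly from its range. Outside the open ball about $\theta^*$ of radius $b$ in (a), or $1/4$ in (b), the function $u$ agrees with a reference function that does not depend on $\theta^*$. This function is $2b$ in (a) and $\max(\|\theta\|,1)$ in (b). Success requires an output inside the ball.

Run the algorithm on the reference function. Its queries and its output are at most $n+1$ points independent of $\theta^*$. If none lies in the ball, the run on $u$ is identical and fails. Each point lies in the ball with probability at most $2b$ in (a) and $2^{-D}$ in (b). This gives both lower bounds.

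In (a), Theorem \ref{thm:opt} applies with $\theta_0=0$, $\epsilon=b/2$, $S=5$, $A_0=t=C\sqrt{\log(1/b)}$ and $\alpha=b/(4t)$, by Proposition \ref{prop:growth}(b). Indeed, $K=O(t/b)$, so $t\ge9\sqrt{\log K}$ for large $C$. In (b), we have $\frac23\|x\|\le u(\theta^*+x)\le4\|x\|$, which gives $\Lambda=12$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}
\begin{proof}
Let $r=1/(16L)$, so that $\sigma_k^2=r^2\lambda_k/2$ and $\|z_0\|\le r$. By \eqref{eq:K}, $L>4$.

\paragraph{Step 1: The kernels.} In the first stage, the sample Hessian has conditional mean exactly $H_k$. By the sampling estimate in Section \ref{sec:pfopt}, with $C_0$ large, all iterations are accurate with $H'=H_k$, except with probability $\delta/4$. This stage does not use the data. We condition on an outcome in which all iterations are accurate, so that $n,A_k,\lambda_k,M_k$ and $T_k$ are deterministic from now on. By Lemma \ref{lem:step}, $\Psi_n<\epsilon$, $\Psi_k\le\lambda_k/\mu$ for $k<n$, and
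\[
\sum_{k<n}\frac{\sigma^2}{\sigma_k^2}\le512L^2\sigma^2\cdot\frac{2560D}{\alpha^2\epsilon}\le1.
\]
So the splitting is carried out. Computing covariances shows that $Y_k(h)=\langle f_{\theta^*},h\rangle+\sigma_k\tilde W_k(h)$, where the $\tilde W_k$ are independent white noises.

\paragraph{Step 2: The noise in the nonlocal gradient.} Let $\mathcal F_k$ be generated by the noises $\tilde W_j$ and the samples of the descent steps $j<k$. Then $\theta_k$ is $\mathcal F_k$-measurable. For $v\in\R^D$, define the Bochner integral over $Z$
\[
h_v=\E_Z\big[(v^TZ)(f_{\theta_k+A_kZ}-f_{\theta_k})\big]\in\mathcal H.
\]
The exact nonlocal gradient of $U_k$ at $\theta_k$ is
\[
g_k=\nabla F_k(z_k)-4\lambda_k\zeta_k,\qquad\text{where}\quad v^T\zeta_k=\frac{\sigma_k}{2\lambda_k}\tilde W_k(h_v).
\]
Let $Z'$ be an independent copy of $Z$. By polarization and $\E Z=0$,
\[
\|h_v\|^2=-\tfrac12\E\big[(v^TZ)(v^TZ')\,\psi_k(Z-Z')\big]=\tfrac12\Big(v^TQ_kv+\int(v^T\xi)^2w^2\,d\nu_k\Big).
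\]
This does not depend on $\theta_k$, and it is at most $\frac12v^TH_kv$. So the conditional law of $\zeta_k$ given $\mathcal F_k$ is a fixed Gaussian law. It follows that the $\zeta_k$ are independent centered Gaussian vectors, with covariances
\begin{equation}\label{eq:cov}
\Sigma_k\preceq r^2\frac{H_k}{16\lambda_k}.
\end{equation}

\paragraph{Step 3: A comparison sequence.} Define $y_0=0$ and
\[
y_{k+1}=T_k(y_k)+M_k^{1/2}\zeta_k.
\]
To study its law, write $\zeta_k=\Sigma_k^{1/2}\eta_k$ with independent standard Gaussian vectors $\eta_k$. Since each $T_k$ is odd, $y_k$ is an odd $C^1$ function of $(\eta_0,\ldots,\eta_{k-1})$. Its Jacobian $E_k$ satisfies
\[
E_{k+1}E_{k+1}^T=M_k^{1/2}\big(J_k(y_k)E_kE_k^TJ_k(y_k)+\Sigma_k\big)M_k^{1/2}.
\]
By \eqref{eq:key}, \eqref{eq:cov} and induction, $E_kE_k^T\preceq(1+\tau)^kr^2I\preceq3r^2I$ everywhere. Thus $\xi^Ty_k$ is a $\sqrt3\,r\|\xi\|$-Lipschitz function of a standard Gaussian vector. It has mean zero because it is odd. Gaussian concentration \cite[Theorem 5.5]{blm} gives
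\begin{equation}\label{eq:subg}
\E\exp(\xi^Ty_k)\le\exp\big(\tfrac32r^2\|\xi\|^2\big)\qquad\text{for all }\xi\in\R^D,\ k\le n.
\end{equation}
Hence $\E(\xi^Ty_k)^2\le3r^2\|\xi\|^2$. Integrating the resulting tail bound gives $\E(\xi^Ty_k)^{2p}\le2\,p!\,(6r^2\|\xi\|^2)^p$ for integers $p\ge1$, so $\|\xi^Ty_k\|_{2p}^2\le12pr^2\|\xi\|^2$. By Lemma \ref{lem:moment},
\begin{equation}\label{eq:ymom}
\|\psi_k(y_k)\|_p\le3\Psi_k\qquad\text{for integers }1\le p\le2L.
\end{equation}

Let $d_k=z_k-y_k$. The Gaussian terms in the two recursions cancel, so \eqref{eq:rec} yields
\begin{equation}\label{eq:drec}
\|d_{k+1}\|\le\sqrt{1+\tau}\,\|d_k\|+\frac{\|\nabla F_k(z_k)-\Phi_k(z_k)\|+\|\hat g_k-g_k\|}{3\lambda_k}.
\end{equation}
We bound the two terms in the numerator on the event $\Omega_k=\{\|d_k\|\le3r\}\in\mathcal F_k$.

\paragraph{Step 4: The nonconvex part is rarely met.} Put $t_\xi=|\xi^Ty_k|+3r\|\xi\|$. On $\Omega_k$ we have $|\xi^Tz_k|\le t_\xi$ for all $\xi$. So by \eqref{eq:d1},
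\[
\|\nabla F_k(z_k)-\Phi_k(z_k)\|\le X_k:=2\int\|\xi\|\,t_\xi\one\{t_\xi>1\}\,w\,d\nu_k\quad\text{on }\Omega_k.
\]
Apply Markov's inequality to $\exp(t_\xi/(2r))$, and use \eqref{eq:subg} with $\pm\xi/(2r)$. Since $\frac32\|\xi\|\le\frac92+\frac18\|\xi\|^2$, we obtain
\[
\Prob(t_\xi>1)\le2\exp\Big(-\frac1{2r}+\frac32\|\xi\|+\frac38\|\xi\|^2\Big)\le181\exp\Big(-\frac1{2r}+\frac{\|\xi\|^2}2\Big).
\]
Also $\|t_\xi\|_2\le5r\|\xi\|$. By Cauchy--Schwarz, Tonelli's theorem and \eqref{eq:tail},
\[
\E X_k\le140\,re^{-1/(4r)}\int\|\xi\|^2e^{-\|\xi\|^2/4}\,d\nu_k\le280\,r(\delta/K)^4\Psi_k.
\]
Using $\Psi_k\le\lambda_k/\mu$ and \eqref{eq:K}, we conclude that
\begin{equation}\label{eq:bad1}
\Prob(X_k>r\tau\lambda_k/2)\le\frac{560}{\tau\mu}\Big(\frac\delta K\Big)^4\le\frac\delta{4K}.
\end{equation}

\paragraph{Step 5: Sampling error.} Here
\[
\Delta_i=\psi_k(z_k+Z_i)-\psi_k(z_k)-2\sigma_k\tilde W_k(f_{\theta_k+A_kZ_i}-f_{\theta_k}).
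\]
Given $\mathcal F_k$, the vectors $\Delta_iZ_i-g_k$ are orthogonal in $L^2$ to each other and to $g_k$. To see this, first integrate over $\tilde W_k$, and then use the independence of the $Z_i$ and the definition of $h_v$. Hence
\[
\E\big[\|\hat g_k-g_k\|^2\one_{\Omega_k}\big]\le N^{-1}\E\big[\Delta_1^2\|Z_1\|^2\one_{\Omega_k}\big].
\]
On $\Omega_k$, \eqref{eq:tri} and Lemma \ref{lem:moment} give
\[
|\psi_k(z_k+Z_1)-\psi_k(z_k)|\le4\psi_k(y_k)+12\Psi_k+2\psi_k(Z_1).
\]
The right side has $L^4$ norm at most $C\Psi_k$, by \eqref{eq:ymom} and Lemma \ref{lem:moment}. Given $\mathcal F_k$ and $Z_1$, the noise term in $\Delta_1$ is centered with variance $4\sigma_k^2\psi_k(Z_1)\le\lambda_k\psi_k(Z_1)$. The mean square error is therefore at most $CD(\Psi_k^2+\lambda_k\Psi_k)/N\le CD\lambda_k^2/(\mu^2N)$. For large $C_0$, Chebyshev's inequality gives
\begin{equation}\label{eq:bad2}
\Prob\big(\Omega_k\cap\{\|\hat g_k-g_k\|>r\tau\lambda_k/2\}\big)\le\frac{CD}{Nr^2\tau^2\mu^2}\le\frac\delta{4K}.
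\end{equation}

\paragraph{Step 6: Conclusion.} With probability at least $1-\delta/2$, none of the events in \eqref{eq:bad1} and \eqref{eq:bad2} occurs for any $k<n$. In that case \eqref{eq:drec}, \eqref{eq:gron} and induction show that $\Omega_k$ holds for every $k\le n$. By \eqref{eq:ymom} with $p=\lceil L\rceil$ and Markov's inequality,
\[
\Prob(\psi_n(y_n)>9\epsilon)\le3^{-L}\le\delta/4.
\]
Adding the failure probability from Step 1, we find that with probability at least $1-\delta$,
\[
\|f_{\hat\theta}-f_{\theta^*}\|^2=\psi_n(z_n)\le2\psi_n(y_n)+2\psi_n(d_n)\le18\epsilon+6\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $\varrho=\sigma\sqrt D/12$ and $B'=\{\psi\le\varrho^2\}$. This set is compact and has nonempty interior. Since $\sqrt\psi$ is subadditive, $B$ contains the Minkowski sum of $12$ copies of $B'$. The Brunn--Minkowski inequality gives $\operatorname{vol}B\ge12^D\operatorname{vol}B'$. So fewer than $12^D$ translates of $B'$ cannot cover $\theta_0+B$. We can therefore choose, one at a time, $12^D$ points of $\theta_0+B$ such that the corresponding $f_\theta$ are at mutual distance greater than $\varrho$.

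Let $\theta^*$ be uniform on these points. The Kullback--Leibler divergence of the law of $Y$ under $\theta$ from its law under $\theta_0$ is $\psi(\theta-\theta_0)/(2\sigma^2)\le D/2$. This bounds the mutual information between $\theta^*$ and $Y$. By Fano's inequality, any rule misidentifies $\theta^*$ with probability at least
\[
1-\frac{D/2+\log2}{D\log12}>\frac12.
\]
If $\|f_{\hat\theta}-f_{\theta^*}\|<\varrho/2$, the nearest of the chosen points identifies $\theta^*$. Since $\varrho^2/4=D\sigma^2/576$, the theorem follows.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:minimax} and \ref{cor:fixed}}
\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Take $A_0=16LR\,I$ and $\epsilon=2^{21}D\sigma^2L^2/\alpha^2$. Then $\Psi(A_0)\le256L^2\Psi(RI)$, so $1+\Psi(A_0)/\epsilon\le S$. Apply Proposition \ref{prop:growth}(a) and Theorems \ref{thm:noise} and \ref{thm:lower}.
\end{proof}

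\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Take $A_0=tI$ and $\alpha=ct^{-m}$ as in Proposition \ref{prop:growth}(c), and recall that $\Psi\le2\|f\|^2$.

(a) Let $S=2+2\|f\|^2/\epsilon$. Then $\log K=O(\log t)$ as $t\to\infty$, so $R/t\le1/(9\sqrt{\log K})$ for large $t$.

(b) Let $S=2+2\|f\|^2/\sigma^2$, $t=(\log\log(1/\sigma))^2$ and $\epsilon=2^{21}D\sigma^2L^2/\alpha^2\ge\sigma^2$. Then $L=O(\log\log(1/\sigma))$, so $R/t\le1/(16L)$ for small $\sigma$, and Theorem \ref{thm:noise} applies. We showed in the proof of Proposition \ref{prop:growth} that $\psi(x)\asymp\min(\|x\|^a,1)$. This converts the conclusion of Theorem \ref{thm:noise} into the stated upper bound. It also shows that $B$ lies in the ball of radius $R$ for small $\sigma$, so Theorem \ref{thm:lower} gives the lower bound.

Finally, let $f$ be the indicator of a bounded set $\Omega$ of positive measure and finite perimeter. Then $\psi(x)=\|f(\cdot-x)-f\|_{L^1}\le\|x\|\operatorname{Per}\Omega$. This $\psi$ is subadditive and equals $2\operatorname{vol}\Omega$ when $\|x\|>\operatorname{diam}\Omega$. Hence $\psi(x)\ge2\operatorname{vol}\Omega/(1+\operatorname{diam}\Omega/\|x\|)$ for $x\ne0$, and $a=1$.
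\end{proof}

\end{document}
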